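# An Elementary Consistency Proof for Latent Supervised Learning with a Growing Sieve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wei and Kosorok estimate a hyperplane separating two treatment subgroups by maximizing a likelihood over a data-driven sieve, and state that the estimator is consistent. We show that the statement needs correction: it can fail if the sieve is built from a bounded number of points, if the features are heavy-tailed, or if a feature is also a regressor. We then prove a corrected statement for the same estimator, using no limit theory beyond the ordinary law of large numbers. We assume fixed slices, integrability, linearly independent regressors, and explicit forms of the original density and linearity conditions, imposed given the regressors. The sieve must be built from a diverging number of points, either a random subsample or, for elliptical features, all vertices of the convex hull. For Gaussian features the number of vertices diverges automatically.

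*Some key words:* Change-plane model; Consistency; Convex hull; Generalized linear model; Sieve maximum likelihood; Sliced inverse regression.

## 1. INTRODUCTION

A treatment may act differently on the two sides of an unknown hyperplane in a space of patient features. Wei & Kosorok (undated), which we call the original paper, describe this by a generalized linear model with predictor

$$\eta_\theta=\beta_1^TZ\,1\{\omega^TX<\gamma\}+\beta_2^TZ\,1\{\omega^TX\ge\gamma\}+\delta^TU. \tag{1}$$

Here $X\in\mathbb R^p$, $p\ge2$, contains the features, $Z$ and $U$ are regressors, and $\|\omega\|=1$. Their estimator generates finitely many directions, updates each by sliced inverse regression, and keeps the update with the largest likelihood. Their Theorem 1 asserts its consistency.

The original proof combines the argmax theorem, Glivenko–Cantelli preservation results, a four-cell expansion of the likelihood, and a lemma that the sieve approaches the true direction $\omega_0$. The argument for that lemma uses Li (1991) to conclude that every starting direction is updated to approximately $\omega_0$. This conclusion is false, because the slices themselves depend on the starting direction. Section 3 shows that the theorem also fails, so it cannot be proved in its printed generality. We prove it under the conditions of Section 2·2, whose main addition is that the sieve grows.

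The simplification is to follow one sequence of directions. Some starting directions tend to $\omega_0$. Along them the inverse regression matrix tends to a positive multiple of $\omega_0\omega_0^T$, so their updates tend to $\omega_0$ as well. Comparing the estimator with these updates finishes the proof. One short consequence of the strong law handles both the matrix and the likelihood, and replaces all the empirical process theory. We also prove identifiability, which the original paper asserts without a detailed argument.

Consistency results for related sieves appear in Wei & Kosorok (2013, 2018); we make no claim about those constructions. Kang et al. (2022, Theorem 4.1) prove consistency in least squares change-plane regression with bounded covariates, for estimators that fit at least as well as the true parameter. A sieve estimator need not do so. We know of no other proof for the estimator considered here.

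Several of our ingredients are classical. Lemma 1 is the neighbourhood argument of Wald (1949), under the almost sure continuity hypothesis used by Tauchen (1985) and Newey & McFadden (1994, Lemma 2.4). The inverse regression identity is the idea of Li (1991). The roundness of Gaussian convex hulls goes back to Geffroy (1961), and the scarcity of vertices under heavy tails to Carnal (1970); see also Aldous et al. (1991). What we need from these sources is proved below.

## 2. METHODOLOGY

### 2·1. *Sieve maximum likelihood estimation*

We observe $n$ independent copies of $W=(Y,X,Z,U)$, and write $P$ for expectation and $\mathbb P_n$ for the sample average. Put $\psi=(\beta_1,\beta_2,\delta)$ and $\theta=(\psi,\omega,\gamma)$, with a subscript zero for true values. Given $(X,Z,U)$, the response has the nondegenerate exponential family density $c(y)\exp\{\eta y-b(\eta)\}$ with $\eta=\eta_{\theta_0}$. Up to a term free of $\theta$, the log likelihood of one observation is

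$$\ell_\theta=\eta_\theta Y-b(\eta_\theta).$$

As in the original paper, we take $E(X)=0$ and $\operatorname{cov}(X)=I$; Remark 2 treats sample standardization. The estimator is defined in three steps.

*Step* 1. Choose $m_n\ge2$ base points among $X_1,\ldots,X_n$. For each division into two nonempty labelled classes with distinct centroids, normalize the difference of the centroids. These unit vectors form the simple sieve $\Omega_n^0$. The original paper takes as base points the vertices of the convex hull, a random subset of them or, in its Remark 2, randomly chosen observations.

*Step* 2. Fix a finite partition of the range of $Y$ into sets of positive probability. Within each set, cut the range of $\omega^TX$ into finitely many fixed nondegenerate intervals, making at least one cut in all. Call the resulting slices $I_1,\ldots,I_H$. Put $J_{h,\omega}=1\{(Y,\omega^TX)\in I_h\}$ and, omitting empty slices,

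$$\hat V_n(\omega)=\sum_{h=1}^H\frac{\mathbb P_n(XJ_{h,\omega})\,\mathbb P_n(XJ_{h,\omega})^T}{\mathbb P_nJ_{h,\omega}}. \tag{2}$$

Let $\hat\nu_n(\omega)$ be a leading unit eigenvector, and let $\hat\Omega_n=\{\pm\hat\nu_n(\omega):\omega\in\Omega_n^0\}$.

*Step* 3. Let $\hat\theta_n$ maximize $\mathbb P_n\ell_\theta$ subject to $\omega\in\hat\Omega_n$. Ties here and in Step 2 are broken by fixed measurable rules.

The mirror image $\theta^*=(\beta_2,\beta_1,\delta,-\omega,-\gamma)$ describes the same model as $\theta$. Consistency therefore means that the distance from $\hat\theta_n$ to $\{\theta_0,\theta_0^*\}$ tends to zero in probability.

### 2·2. *Asymptotic results*

The first six conditions are numbered as in the original paper.

*Condition* 1. The coefficients $\psi$ range over a compact set containing $\psi_0$.

*Condition* 2. The threshold $\gamma$ ranges over a compact interval containing $\gamma_0$.

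*Condition* 3. Given almost any value of $(Z,U)$, the projections $\omega^TX$, $\|\omega\|=1$, have densities with a common upper bound, and each density is bounded away from zero on bounded intervals.

*Condition* 4. The mean $E(X\mid\omega_0^TX,Z,U)$ is an affine function of $\omega_0^TX$ alone.

*Condition* 5. The subgroups differ: $\beta_{1,0}\ne\beta_{2,0}$.

*Condition* 6. The vector $X$ has a Lebesgue density.

*Condition* 7. The predictors $\eta_\theta$ lie in the interior of the natural parameter space, $P\sup_\theta|\ell_\theta|<\infty$, and no nontrivial linear combination of the entries of $(Z,U)$ vanishes almost surely.

*Condition* 8. We have $m_n\to\infty$ in probability, and either (a) the indices of the base points are chosen independently of the data, or (b) the base points are all the hull vertices and $X$ is spherically symmetric.

The original analysis is conditional on $(Z,U)$, and Conditions 3 and 4 make this conditioning explicit. It has no effect when $(Z,U)$ is independent of $X$, but Proposition 2 shows that it cannot be dropped in general. Condition 3 also fixes a meaning for the original requirement of strictly bounded and positive densities; see Remark 1. Condition 7 records regularity that the original proof uses without listing. Condition 8 is new, and by Proposition 1 its requirement $m_n\to\infty$ cannot be removed.

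**THEOREM 1 (CONSISTENCY).** *If Conditions 1–8 hold, the estimator $\hat\theta_n$ of Steps 1–3 is consistent.*

*Proof.* By Lemma 3 in Appendix 2,

$$\operatorname{dist}(\omega_0,\Omega_n^0)\to0 \tag{3}$$

in probability. Every subsequence has a further subsequence along which (3) holds almost surely, and it suffices to prove almost sure consistency along the latter.

The functions $\ell_\theta$, $J_{h,\omega}$ and $XJ_{h,\omega}$ have integrable envelopes. Since hyperplanes have probability zero, they are almost surely continuous at any given parameter value. Lemma 1 in Appendix 1 therefore lets us pass to the limit in their sample averages along all convergent parameter sequences, outside one null set. Fix an outcome for which this and (3) hold, and choose $\omega_n\in\Omega_n^0$ with $\omega_n\to\omega_0$.

We first follow $\omega_n$ through Step 2. Write $T=\omega_0^TX$ and $J_h=J_{h,\omega_0}$. Condition 4, together with $E(X)=0$ and $E(XT)=\omega_0$, gives $E(X\mid T,Z,U)=\omega_0T$. By (1), $Y$ is independent of $X$ given $(T,Z,U)$. Hence

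$$E(X\mid Y,T)=\omega_0T. \tag{4}$$

Each $PJ_h$ is positive, because $T$ has a positive density and all members of the exponential family have the same null sets. From (2) and (4),

$$\hat V_n(\omega_n)\to\lambda\,\omega_0\omega_0^T,\qquad \lambda=\sum_h (PJ_h)\,\{E(T\mid J_h=1)\}^2.$$

Two slices separated by a cut have different means of $T$, so $\lambda>0$. Thus $\nu_n=\pm\hat\nu_n(\omega_n)\to\omega_0$ for a suitable choice of signs.

Now $\theta_n=(\psi_0,\nu_n,\gamma_0)$ is a competitor in Step 3, and $\theta_n\to\theta_0$. If $\hat\theta_n\to\theta$ along a subsequence, then along it

$$P\ell_\theta=\lim\mathbb P_n\ell_{\hat\theta_n}\ge\lim\mathbb P_n\ell_{\theta_n}=P\ell_{\theta_0}.$$

But $P(\ell_{\theta_0}-\ell_\theta)$ is the mean of a conditional Kullback–Leibler divergence, which is nonnegative and vanishes only where $\eta_\theta=\eta_{\theta_0}$. So $\eta_\theta=\eta_{\theta_0}$ almost surely, and Lemma 2 in Appendix 1 gives $\theta\in\{\theta_0,\theta_0^*\}$. As the parameter space is compact, the result follows. □

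*Remark* 1. The bounds in Condition 3 are used only in Lemma 2. If the densities are merely positive almost everywhere, the proof applies whenever the model is identifiable up to mirror image. In that case identifiability can fail. For a standard bivariate normal vector conditioned on $X_1X_2>0$, all projections have bounded, almost everywhere positive densities, yet all lines of negative slope through the origin give the same partition.

*Remark* 2. Standardizing by the sample mean and covariance replaces $X_i$ by $D_nX_i+d_n$, where $(D_n,d_n)\to(I,0)$ almost surely. The same observations remain hull vertices, and centroid differences are multiplied by $D_n$, so (3) persists. The proof then goes through with $(D,d)$, in a small compact neighbourhood of $(I,0)$, appended to the parameter in Lemma 1. Condition 8(b) thus accommodates elliptical features.

## 3. COUNTEREXAMPLES

### 3·1. *Too few base points*

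Let $X$, a fair sign $A$ and a standard normal variable $\xi$ be independent. Take $Z=(1,A)^T$, no $U$, and

$$Y=A\operatorname{sign}(\omega_0^TX)+\xi. \tag{5}$$

This is a randomized trial in which treatment helps one subgroup and harms the other. Let $X$ be standard Gaussian, or standardized multivariate $t$ with $q>2$ degrees of freedom. Then Conditions 1–7 hold for any compact parameter ranges containing the truth.

**PROPOSITION 1.** *In model (5), consistency for every $\omega_0$ requires $m_n\to\infty$ in probability. In particular, the estimator is inconsistent for some $\omega_0$ if (i) $m_n$ is bounded, or (ii) $X$ has the $t$ distribution and all hull vertices are used.*

*Proof.* The variable $A\operatorname{sign}(\omega_0^TX)$ is a fair sign independent of $X$. The law of $(X,Y)$, and hence that of $(m_n,\hat\Omega_n)$, is therefore the same for all $\omega_0$.

Fix $k$ and take $2^k+1$ pairwise nonparallel unit vectors. Consistency at each forces $\hat\Omega_n$, under this common law, to approach all of them in probability. Since $\hat\Omega_n$ lies on at most $2^{m_n}$ lines through the origin, $\operatorname{pr}(m_n>k)\to1$. This proves the first assertion and (i).

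In case (ii), $\operatorname{pr}(\|X\|>r)\sim Cr^{-q}$, so the radii defined in (A1) below satisfy $r_n/s_n\to L^{-2/q}<1$. By (A2), this rules out $m_n\to\infty$ in probability. □

Case (i) includes the original recommendation of at most ten base points. The proof allows any slices chosen from the pairs $(X_i,Y_i)$, however many there are.

The example also locates the error in the original lemma. Because the law of $(X,Y)$ is free of $\omega_0$, our calculation of the limit of (2) applies to every fixed $\omega$. It gives $\hat\nu_n(\omega)\to\omega$ up to sign, so the update leaves each direction where it started.

### 3·2. *A feature used as a regressor*

The original paper permits $U$ to contain features. Let $X=(X_1,X_2)^T$ be standard Gaussian, keep $A$, $\xi$ and $Z$ as above, and put

$$U=X_1,\qquad Y=A\operatorname{sign}(X_2)+10U+\xi. \tag{6}$$

Here $\omega_0=(0,1)^T$. Conditions 1–7 hold if the conditioning on $(Z,U)$ is removed from Conditions 3 and 4.

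**PROPOSITION 2.** *In model (6) there are fixed slices for which the estimator is inconsistent, whatever the simple sieve.*

*Proof.* Since $E(X_1-Y/10)^2=1/50$, some step function $g$ with finitely many steps satisfies $E\{X_1-g(Y)\}^2<1/32$. Slice $Y$ at its steps, and cut each slice at $\omega^TX=0$. The population version $V(\omega)$ of (2) has diagonal entries

$$V_{jj}(\omega)=1-E\{X_j-E(X_j\mid\text{slice})\}^2.$$

As $g(Y)$ is constant on slices, $V_{11}(\omega)>31/32$.

On the other hand, $X_2$ is independent of $Y$. Within each interval of $Y$ it is standard normal, while $E(X_2\mid\text{slice})$ takes at most two values. A standard normal variable lies farther than $1/4$ from any two given values with probability at least $1/2$. Hence $V_{22}(\omega)\le31/32$, and $\omega_0$ is not a leading eigenvector of any $V(\omega)$.

By Lemma 1 and compactness of the sphere, almost surely every limit of directions in $\hat\Omega_n$ is a leading eigenvector of some $V(\omega)$. The sieve therefore eventually stays away from $\pm\omega_0$. □

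## 4. DISCUSSION

Condition 8 enters Theorem 1 only through (3), so any other choice of base points satisfying (3) also gives consistency. We have not established (3) for hulls of nonelliptical samples or for growing proper subsets of the hull vertices. Nor do we treat a growing number of slices, or the variants in the original paper for censored responses and for overlap between $X$ and $Z$.

The proof suggests a remedy for the failure in Proposition 2: maximize over $\Omega_n^0\cup\hat\Omega_n$. Then $\omega_n$ itself supplies the competitor and (4) is not needed. For an identifiable model, the theorem then holds with the unconditional forms of Conditions 3 and 4, since Lemmas 1 and 3 require no more.

## APPENDIX 1

**LEMMA 1.** *Let $h_t(w)$ be jointly Borel, with $t$ in a compact metric space and $P\sup_t|h_t|<\infty$. Suppose that, for each $t$, the map $s\mapsto h_s(W)$ is almost surely continuous at $t$. Then, outside one null set, $\mathbb P_nh_{t_n}\to Ph_t$ whenever $t_n\to t$, and likewise along subsequences.*

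*Proof.* Apply the strong law simultaneously to $\inf_{s\in G}h_s$ and $\sup_{s\in G}h_s$ for all $G$ in a countable base of open balls. These functions are measurable for the completed probability. If $t_n\to t\in G$, every limit point of $\mathbb P_nh_{t_n}$ lies between $P\inf_Gh_s$ and $P\sup_Gh_s$. As $G$ shrinks to $t$, both bounds tend to $Ph_t$ by dominated convergence. □

**LEMMA 2.** *Under Conditions 3, 5 and 7, if $\eta_\theta=\eta_{\theta_0}$ almost surely then $\theta\in\{\theta_0,\theta_0^*\}$.*

*Proof.* With positive probability $(\beta_{2,0}-\beta_{1,0})^TZ\ne0$. Condition on such a value of $(Z,U)$ at which Condition 3 and the almost sure equality hold. Then $\eta_{\theta_0}$ takes two distinct values, each with positive probability, so the two hyperplanes induce the same partition almost surely. Replacing $\theta$ by $\theta^*$ if necessary, we may assume that $S=\omega^TX-\gamma$ and $S_0=\omega_0^TX-\gamma_0$ almost surely have the same sign.

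Suppose $\omega\ne\pm\omega_0$. Put $R=S+S_0$ and $Q=S/R\in[0,1]$. The vectors $(1-t)\omega-t\omega_0$, $0\le t\le1$, are bounded away from zero. The variables $(Q-t)R=(1-t)S-tS_0$ therefore have uniformly bounded densities. For some $C$ and all $\epsilon>0$,

$$C\epsilon\ge\int_0^1\operatorname{pr}(|Q-t|\,|R|\le\epsilon)\,dt\ge E\min(1,\epsilon/|R|).$$

Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $E(1/|R|)\le C$. This is impossible, as the density of $R$ is bounded away from zero near the origin. So $\omega=\pm\omega_0$, and positivity of the density of $S_0$ forces $(\omega,\gamma)=(\omega_0,\gamma_0)$.

Finally, both sides of this hyperplane have positive probability given almost any $(Z,U)$. Hence $(\beta_j-\beta_{j,0})^TZ+(\delta-\delta_0)^TU=0$ almost surely for $j=1,2$, and Condition 7 gives $\psi=\psi_0$. □

## APPENDIX 2

**LEMMA 3.** *Under Conditions 3, 4, 6 and 8, $\operatorname{dist}(\omega_0,\Omega_n^0)\to0$ in probability.*

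*Proof.* In case (a), label the base points by the sign of $T=\omega_0^TX$. Since $E(X\mid T)=\omega_0T$, the centroid difference tends in probability to $\{E(T\mid T\ge0)-E(T\mid T<0)\}\omega_0$, a positive multiple of $\omega_0$.

In case (b), we first show that the hull $K_n$ is nearly a ball. Let $B$ be the closed unit ball and fix $0<\epsilon<1$. Call a set of unit vectors *spread* if its hull contains $(1-\epsilon)B$. The probability $\pi_k$ that $k$ independent uniform unit vectors are spread tends to one, since an infinite such sequence is almost surely dense in the sphere. If points have spread directions and norms exceeding $r$, their hull contains $(1-\epsilon)rB$, by comparison of support functions. The directions of the $X_i$ are uniform and independent of their norms.

For $L>1$ and $n>L$, Condition 6 lets us choose $r_n<s_n$ with

$$\operatorname{pr}(\|X\|>r_n)=L/n,\qquad\operatorname{pr}(\|X\|>s_n)=1/(Ln). \tag{A1}$$

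Fix $k$ with $\pi_k>0$. Consider the event that exactly $k$ observations have norm above $r_n$, that all $k$ have norm above $s_n$, and that their directions are spread. Its probability is

$$\binom nk(Ln)^{-k}(1-L/n)^{n-k}\pi_k\to\frac{e^{-L}\pi_k}{L^kk!}>0.$$

If $r_n<(1-\epsilon)s_n$, then on this event the other observations are interior to $K_n$, so $m_n\le k$. As $\epsilon$ is arbitrary,

$$m_n\to\infty\text{ in probability}\quad\Longrightarrow\quad r_n/s_n\to1\text{ for every }L>1. \tag{A2}$$

Now $K_n\subset s_nB$ with probability at least $1-1/L$. The number of norms above $r_n$ has mean $L$ and variance at most $L$. By Chebyshev's inequality, $K_n\supset(1-\epsilon)r_nB$ with probability at least $\pi_{\lfloor L/2\rfloor}-4/L$. Let $n\to\infty$, then $L\to\infty$, then $\epsilon\to0$. Using $r_n/s_n\to1$, we obtain

$$K_n/\max_i\|X_i\|\to B \tag{A3}$$

in probability, in the Hausdorff metric.

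The rest is deterministic. Rescaling does not change $\Omega_n^0$. By passing to subsequences, it suffices to consider polytopes in $B$ that converge to $B$ and whose vertex centroids $c_n$ converge to some $c\in B$. Separating a single vertex $v$ from the others puts $\pm(v-c_n)/\|v-c_n\|$ in $\Omega_n^0$. Every unit vector $u$ is a limit of vertices, namely those maximizing $u^Tv$. So $\Omega_n^0$ approaches $\pm(u-c)/\|u-c\|$ for every unit vector $u\ne c$. These directions are dense, because every line through $c$ that is not tangent to the sphere meets it at such a $u$. In particular, $\Omega_n^0$ approaches $\omega_0$. □

*Remark* 3. For Gaussian $X$ we have $r_n\sim s_n\sim(2\log n)^{1/2}$, so (A3) holds without any assumption on $m_n$. A ball in dimension $p\ge2$ is not a limit of polytopes with boundedly many vertices. Hence Condition 8(b) holds automatically when all hull vertices are used.

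## REFERENCES

ALDOUS, D. J., FRISTEDT, B., GRIFFIN, P. S. & PRUITT, W. E. (1991). The number of extreme points in the convex hull of a random sample. *Journal of Applied Probability* **28**, 287–304.

CARNAL, H. (1970). Die konvexe Hülle von $n$ rotationssymmetrisch verteilten Punkten. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **15**, 168–176.

GEFFROY, J. (1961). Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publications de l'Institut de Statistique de l'Université de Paris* **10**, 213–228.

KANG, C., CHO, H., SONG, R., BANERJEE, M., LABER, E. B. & KOSOROK, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

LI, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

NEWEY, W. K. & MCFADDEN, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, vol. 4, pp. 2111–2245. Amsterdam: Elsevier.

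TAUCHEN, G. (1985). Diagnostic testing and evaluation of maximum likelihood models. *Journal of Econometrics* **30**, 415–443.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20**, 595–601.

WEI, S. & KOSOROK, M. R. (undated). Latent supervised learning for estimating treatment effect heterogeneity. Manuscript, University of North Carolina at Chapel Hill.

WEI, S. & KOSOROK, M. R. (2013). Latent supervised learning. *Journal of the American Statistical Association* **108**, 957–970.

WEI, S. & KOSOROK, M. R. (2018). The change-plane Cox model. *Biometrika* **105**, 891–903.
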